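# ProbeMix: Verifying Tools Indefinitely from a Finite Bank under Adaptive Squatting

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral verification checks a tool against a secret bank of responses recorded at admission, and every probe it sends gives one entry away. We determine what such a bank can guarantee against an adversary that observes every probe and adapts. Suppose one of $k+1$ candidates is honest. For deterministic tools, a bank of $B$ entries drawn from the workload lets a verifier that never answers wrongly reduce $k$ colluding squatters to independent outages at rate about $k/B$. This holds for every monotone loss and every horizon, and the rate is optimal with leading constant one as $k$ grows. For noisy tools, $O(k\log(1/\delta)/p)$ entries keep the loss at rate $O(p)$, up to a logarithmic term, on every window of an infinite deployment. Every verifier needs that many, so adaptivity turns the logarithmic dependence on $k$ into a linear one. Without an honest candidate, no admission record outlasts a number of checks linear in its size, unless the tool can be cloned from the traffic.

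## 1 Introduction

An agent that draws tools from an open registry cannot rely on their descriptions, because a squatter can copy them. ProbeID (Chen et al., 2026) records a bank of trusted input and response pairs at admission and later replays secret bank inputs to the candidates. Against squatters that commit to their behavior in advance, its probe budget is logarithmic in the number of candidates.

However, a server sees the requests it receives. It can answer every repeated input honestly, so each entry may be useful only once. Chen et al. leave this adversary uncovered, and observe that enlarging the bank delays exposure without establishing security. The obvious schedules do fail. Spreading $B$ probes over $T$ calls leaves unguarded stretches of about $T/B$ calls. Probing whenever candidates disagree lets a squatter drain the bank, by lying once and then behaving while it is tested.

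To make the bank last, we treat a disagreement as a price that the adversary pays on whichever input it hits. On an agent call it does damage, and on a probe it helps to expose a squatter. The verifier chooses between the two at random, with odds that make these effects cancel. The adversary may know the odds, and it still gains nothing from the timing of its lies.

ProbeMix is the resulting schedule. Take a deterministic tool with eight squatters and $512$ entries drawn from the workload. The verifier never returns a wrong answer, and with probability above $0.99$ it does not abstain eight times in a row anywhere in a billion calls. Evenly spread probes would leave gaps of about two million calls.

Our contributions are as follows.

- An equivalence between adaptive squatting and independent outages, for every monotone loss and any mismatch between bank and workload (Theorem 1).
- An efficient verifier for noisy tools that needs no horizon and protects all windows at once (Theorem 2), with a matching lower bound on the bank of every verifier (Theorem 3).
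- A proof that the honest candidate cannot be dispensed with, whatever is stored at admission (Theorem 4).

**Table 1: An honest candidate makes the bank size independent of the horizon.** Bank and workload have the same distribution, $p$ is the tolerated loss rate and $\delta$ the failure probability.

| squatters | honest candidate | bank entries | source |
|---|---|---|---|
| fixed, deterministic tool | present | $O(\log(k/\delta)/p)$ | union bound |
| adaptive, deterministic tool, no wrong answers | present | $(1\pm o(1))\,k/p$ as $k\to\infty$ | Theorem 1 |
| adaptive, noisy tool, infinite horizon | present | $\Theta(k\log(1/\delta)/p)$ | Theorems 2, 3 |
| adaptive, random binary tool, $T$ checks | absent | $\Omega(T)$ | Theorem 4 |

## 2 Related work

**Hidden probes.** Planting inputs with known answers goes back at least to ringers (Golle and Mironov, 2001), and colluding crowd workers can detect reused gold questions (Checco et al., 2018). Model audits compare an endpoint with a reference (Gao et al., 2025). AgentProv counters replay by rotating fresh probes (Wang et al., 2026), which requires further reference responses. Hoque et al. (2026) show that providers can recognize probes, and Zhu et al. (2026) price leakage of the audit coin. Chung et al. (2010) reuse precomputed checks with a server that computes on encrypted inputs. Here the tool takes plain inputs and the reference is gone after admission.

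**One honest party.** Refereed delegation and refereed learning also assume one honest prover (Canetti et al., 2013, 2025), and their referee settles a dispute by evaluating the truth at the disputed point. Label-efficient prediction can likewise buy the current label (Cesa-Bianchi et al., 2005; Castro et al., 2023). A bank cannot be asked about a disputed call. It must be spent before the dispute is seen. Our window guarantee has the form used for adaptive regret (Hazan and Seshadhri, 2009).

**Inspection games.** The closest formal neighbors allocate limited inspections over time (Dresher, 1962; Ferguson and Melolidakis, 1998; von Stengel, 2016). Their explicit solutions concern one violator, with payoffs determined by counts of successful and detected violations. Theorem 1 treats a related game with many violators, partly recognizable inspections and an arbitrary monotone function of the whole violation pattern. It resembles the equivalence between bidding games and random-turn games (Lazarus et al., 1999).

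**Borrowed techniques.** Lemma 1 applies the device of randomized forecasting, which mixes two forecasts so that no test gains in expectation (Foster and Vohra, 1998; Sandroni, 2003; Vovk and Shafer, 2005). The window scores are e-detectors (Shin et al., 2023), and pairwise elimination follows Scheffé tests (Devroye and Lugosi, 2001). Theorem 4 adapts the learn-then-impersonate argument of Naor and Rothblum (2009) and the information bounds of Maurer (2000).

## 3 Verification with an exposed bank

### 3.1 Problem setup

A tool assigns to each input $x$ a law $P_x$ on a countable set of at least two canonicalized responses. It is deterministic if every $P_x$ is a point mass. The bank holds $B$ independent pairs $(x,y)$ with $x\sim D$ and $y\sim P_x$. The agent issues independent calls $x_1,x_2,\dots$ from a workload $W$. The verifier closes each call, with an answer or an abstention, before the next arrives.

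There are $n=k+1\ge2$ candidates with persistent handles. One is the *gold*, which answers each request with a fresh draw from $P_x$. The verifier does not know which. An example is a set of mirrors, any $k$ of which may be taken over after admission.

In each *round* the verifier sends one input to some candidates, possibly several times. Each call takes finitely many rounds. One adversary with unlimited computation and memory runs the $k$ squatters. It knows the tool and the algorithm, and it sees the input and the gold's responses before answering. After the round it learns whether the input was the pending call, a bank input or neither, and it learns the record of a bank input. Calls and their outcomes become public when closed. Side channels such as timing count as part of $x$.

Probes need not look exactly like calls. Define the *coverage curve*

$$\beta(p)=\min\Big\{\int\psi\,dD:\ 0\le\psi\le1,\ \int\psi\,dW\ge p\Big\}.$$

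This is the least fraction of probes that a squatter must spoil in order to spoil a fraction $p$ of calls. The Neyman–Pearson lemma gives the minimum. The curve is convex, and $\beta(p)=p$ when $D=W$. If $p\in(0,1)$ and $\beta=\beta(p)>0$, a supporting line gives $\lambda>0$ with

$$\int\psi\,dD-\beta\ \ge\ \lambda\Big(\int\psi\,dW-p\Big)\qquad\text{for all }0\le\psi\le1.\tag{1}$$

Taking $\psi\equiv p$ shows that (1) forces $\beta\le p$. Our verifiers use nothing about $D$ and $W$ beyond (1). For example, if $W\le KD$, then $\beta=p/K$ and $\lambda=1/K$ will do.

### 3.2 ProbeMix

**Balanced probing.** In each round the past history determines two stakes $a,b\ge0$. The verifier sends the next unused bank input with probability

$$h=\frac{a}{a+\lambda b}\qquad(h=0\text{ if }a=0),$$

and otherwise sends the pending call. It makes the same requests in both cases.

**Lemma 1 (Balance).** *Let $Z\in[0,1]$ be computed from the history, the input and the responses, in the same way on calls and probes. For every adversary,*

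$$\mathbb E\big[\mathbf 1_{\rm call}\,a(Z-p)+\mathbf 1_{\rm probe}\,b(\beta-Z)\ \big|\ \text{history}\big]\le0 .$$

*Proof.* Given the history, the pending call has law $W$ and the next bank input has law $D$. The candidates see $x$ but not the coin, so $\psi(x)=\mathbb E[Z\mid x,\text{history}]$ is the same in both cases. Since $(1-h)a=h\lambda b$, the expectation equals

$$hb\Big[\lambda\Big(\int\psi\,dW-p\Big)-\Big(\int\psi\,dD-\beta\Big)\Big].$$

This is at most zero by (1). ∎

**Distance between noisy responses.** Let $d_Y\in[0,1]$ satisfy $d_Y(y,y)=0$, and let $1-d_Y$ be a positive semidefinite kernel. Exact equality qualifies, and Appendix B shows that the structural distance of Chen et al. does too. Then $1-d_Y(y,y')=\langle\phi(y),\phi(y')\rangle$ for unit vectors $\phi(y)$ in a Hilbert space.

Write $\mu_P=\mathbb E_P\,\phi(y)$, and let $\Delta(P,Q)$ be the mean of $d_Y$ on independent draws from $P$ and $Q$. We use the energy distance (Székely and Rizzo, 2013),

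$$\mathcal E(P,Q)=\Delta(P,Q)-\tfrac12\Delta(P,P)-\tfrac12\Delta(Q,Q)=\tfrac12\|\mu_P-\mu_Q\|^2 .$$

If call $t$ is answered by a draw from a law $Q_t$, its *loss* is $\ell_t=\mathcal E(Q_t,P_{x_t})$. An abstention has loss $1$. For point masses the loss is $d_Y$, and for laws with equal self distance it is the margin of Chen et al. Unlike that margin, it is never negative for a squatter that always returns the most likely response.

**Stakes without a horizon.** Algorithm 1 keeps a score $R_j$ that grows when candidate $j$ disputes served answers. A second score $M$ grows when probes meet little disagreement. A penalty $C_j$ accumulates evidence against $j$. For mean feature vectors $v_i,v_j$ and a bank record $y$, put

$$G(i,j)=\langle v_i-\phi(y),\,v_i-v_j\rangle-\tfrac14\|v_i-v_j\|^2-\beta/8 .$$

**Algorithm 1: ProbeMix for noisy tools**

*Input:* candidates, bank, $(p,\beta,\lambda)$ satisfying (1), repetitions $L$, error $\delta$.

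Start with $S$ the set of all candidates, $R_j=C_j=0$, $M=1$ and $t=1$. Repeat the following.

1. Choose $i\in S$ by any rule based on the public history, such as a description router.
2. For $j\in S$ set $a_j=R_j+\frac1{nt(t+1)}$ and $\pi_j=a_j/\sum_{l\in S}a_l$.
3. Set $a=\sum_{j\in S}a_j/(1+p)$ and $b=M/(2-\beta)$. With probability $a/(a+\lambda b)$ take an unused entry $(x,y)$. Otherwise take $x=x_t$.
4. Request $L$ responses on $x$ from each $j\in S$, and let $v_j$ be the mean of their features. Set $Z_j=\frac12\|v_i-v_j\|^2$ and $Z=\sum_{j\in S}\pi_jZ_j$.
5. On a call, return a uniformly random response of $i$. Set $R_j\leftarrow a_j(1+Z_j)/(1+p)$ for $j\in S$, and $t\leftarrow t+1$.
6. On a probe, set $M\leftarrow M(2-Z)/(2-\beta)$. For each $j\in S\setminus\{i\}$, add $\pi_jG(i,j)$ to $C_i$ and $\pi_jG(j,i)$ to $C_j$. Then remove from $S$ every $j$ with $C_j\ge2\log(3/\delta)$.

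If the bank or $S$ becomes empty, the verifier abstains from then on. A round needs $O(nL^2)$ evaluations of $d_Y$.

## 4 Guarantees under adaptive squatting

We begin with deterministic tools. A verifier is *exact* if on every execution it returns the gold's response or abstains. Let $\omega\in\{0,1\}^T$ mark its abstentions on the first $T$ calls.

Let $F:\{0,1\}^T\to[0,1]$ be nondecreasing in every coordinate. It may express a long outage, too many outages in some window, or the failure of a redundant workflow. Let $V(F)$ be the infimum over exact verifiers of the worst case of $\mathbb EF(\omega)$ over tools, gold positions and adversaries. Put

$$F_p=\mathbb EF(\omega)\ \text{ for independent Bernoulli}(p)\text{ coordinates},\qquad q_p=\Pr[\mathrm{Bin}(B,\beta(p))<k].$$

**Theorem 1 (Adaptive squatters are independent outages).** *Let $D$ and $W$ be atomless. For all $k,B,T$, every nondecreasing $F$ and every $p\in(0,1)$,*

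$$q_pF_p\ \le\ V(F)\ \le\ 1-(1-q_p)(1-F_p).$$

*The upper bound holds for arbitrary $D$ and $W$. In particular, if $D=W$ is atomless, $0<\eta<1$ and $B>(1+\eta)k$, then*

$$F_{(1-\eta)k/B}-e^{-\eta^2k/2}\ \le\ V(F)\ \le\ F_{(1+\eta)k/B}+e^{-\eta^2k/4}.$$

The proof applies Lemma 1 to the product of two success probabilities, one for the workload and one for the bank (Appendix A). The error terms depend on neither $T$ nor $F$. To size a bank, it therefore suffices to find the outage rate $p$ that the application tolerates and record about $k/\beta(p)$ entries. The converse shows that the coverage curve is the exact price of recognizable probes.

**Long outages.** Let $D=W$, and let $F$ indicate $r$ consecutive abstentions. Then

$$1-(1-p^r)^{\lfloor T/r\rfloor}\le F_p\le Tp^r .$$

Take $p=8k/B$ and $p=k/(2B)$ in Theorem 1. For fixed $B\ge16k$ and large $T$, the longest outage that can be forced with probability $1/3$ has length $\Theta(\log T/\log(B/k))$. The example in the introduction takes $p=0.035$, for which $q_p<0.003$ and $10^9p^8<0.003$.

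For noisy tools, let $s\le1$ bound the mean self distance $\Delta(P_x,P_x)$ under both $D$ and $W$.

**Theorem 2 (Unlimited deployment).** *Run Algorithm 1 with $\delta\in(0,1)$,*

$$L\ge\max\{1,\,56s/\beta\}\qquad\text{and}\qquad B\ge\frac{10\,n\log(9/\delta)}{\beta}.$$

*For every adversary, with probability at least $1-\delta$, the gold is never removed, the bank never runs out, and every finite window $I$ of consecutive calls, with first call $\tau$, satisfies*

$$\sum_{t\in I}\ell_t\ \le\ 3p\,|I|+4\log\frac{6n\tau(\tau+1)}{\delta}.$$

*The gold may be replaced by any fixed candidate whose $L$ responses have conditional expected loss at most $\beta/112$ in every round, under both $D$ and $W$.*

The proof is in Appendix C. When $D=W$, a window of $O(p^{-1}\log(n\tau/\delta))$ calls already has average loss at most $4p$. Those calls cost each candidate $O((sp^{-2}+p^{-1})\log(n\tau/\delta))$ requests, which has the form of the variance-aware budget that Chen et al. obtain against committed squatters. Noise is paid for in untrusted requests. The trusted bank grows only as $1/p$.

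The next bound covers every verifier. It may reuse entries, send decoys, guess or abstain.

**Theorem 3 (The bank is linear in the squatter count).** *Let $D=W$ be uniform on a finite set $X$, with binary responses compared by equality. Fix $p\le1/16$ and $w\ge1$, and split the first $kw$ calls into $k$ blocks of length $w$. Suppose the verifier sends at most $N$ distinct inputs during these calls, and put $\zeta=(N+B+kw)^2/|X|$.*

*(a) For some tool and adversary, some block has total loss at least $pw$ with probability at least $\frac14e^{-16pB/k}-\zeta$.*

*(b) For some deterministic tool and adversary, the same event has probability at least $\frac12(1-8pB/k-e^{-pw})-\zeta$.*

The proof is in Appendix D. For $p\le1/64$, apply part (a) at rate $4p$ with $w$ and then $|X|$ large. Any verifier with the guarantee of Theorem 2 needs

$$B\ge\frac{k\log(1/(8\delta))}{64p},$$

so Algorithm 1 is optimal up to a constant for $\delta\le1/16$. Part (b) gives an exponential separation in $k$. Against fixed deterministic squatters, $\log(k/\delta)/p$ entries already remove every squatter that is wrong on more than a fraction $p$ of inputs.

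**A single registered candidate.** Finally, suppose the only endpoint may itself be replaced. Let the tool $\theta$ be drawn from any prior on a finite class. Admission is arbitrary and leaves a secret state $U$, including all coins, with mutual information $I(\theta;U)\le J$ nats. A bank with responses in a finite set $Y$ has $J\le B\log|Y|$. The verifier runs $T$ checks, each with a finite public transcript that ends in acceptance or refusal. Fix any notion of one tool being *far* from another.

**Theorem 4 (Verification implies cloning).** *Suppose each check accepts the unchanged tool with probability at least $1-\alpha$. Suppose also that, for every $t$ and every adversary that first replaces the tool at check $t$, the probability that the replacement is far from $\theta$ and passes that check is at most $\delta$. Then for some $t\le T$, a tool drawn from the posterior given the first $t-1$ honest transcripts is not far from $\theta$ with probability at least*

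$$1-\alpha-\delta-\sqrt{J/(2T)} .$$

The proof is in Appendix E. If $\alpha+\delta\le1/4$ and the traffic allows cloning with probability at most $1/4$, then $T\le2J$. This applies to a uniformly random binary tool on an input set much larger than the traffic, when far means disagreeing on a quarter of the inputs.

## 5 Limitations

The positive results need persistent handles and one candidate that stays close to the reference. Every call goes to every surviving candidate, so calls must be free of side effects and safe to disclose. Calls are independent draws, which excludes retrying a disputed input. Stateful tools are covered only when a whole reset episode is one input. The deployer must know a valid instance of (1).

The verifier of Theorem 1 depends on $F$ and evaluates its conditional means. The converse in that theorem covers exact verifiers, while Theorem 3 covers all verifiers only for window losses and up to constants. We report no experiments.

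## 6 Conclusion

A finite bank can protect an unlimited deployment against an adversary that sees every probe. It takes one honest candidate, a schedule that balances damage against exposure, and a number of entries linear in the number of squatters. With these, adaptive squatting costs as much as independent outages. Without the honest candidate, a long-lived check exists only for tools that can be cloned from their traffic.

## References

- R. Canetti, E. Linder, C. Wagaman. Refereed learning. arXiv:2510.05440, 2025.
- R. Canetti, B. Riva, G. Rothblum. Refereed delegation of computation. *Information and Computation*, 2013.
- R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. arXiv:2302.08397, 2023.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- A. Checco, J. Bates, G. Demartini. All that glitters is gold: an attack scheme on gold questions in crowdsourcing. HCOMP, 2018.
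- G. Chen, S. Zhang, H. He, Q. Lv, Y.-A. Huang, Z.-A. Huang. ProbeID: Verifying MCP tool identity for LLM agents under registry drift. arXiv:2610.33633, 2026.
- K.-M. Chung, Y. Kalai, S. Vadhan. Improved delegation of computation using fully homomorphic encryption. CRYPTO, 2010.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- M. Dresher. A sampling inspection problem in arms control agreements. RAND RM-2972-ARPA, 1962.
- T. Ferguson, C. Melolidakis. On the inspection game. *Naval Research Logistics*, 1998.
- D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- I. Gao, P. Liang, C. Guestrin. Model equality testing: which model is this API serving? ICLR, 2025.
- P. Golle, I. Mironov. Uncheatable distributed computations. CT-RSA, 2001.
- J. Gower. A general coefficient of similarity and some of its properties. *Biometrics*, 1971.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
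- S. Hoque, F. F. Riya, J. Sun, F. Suya. The fingerprinting paradox. arXiv:2611.31455, 2026.
- A. Lazarus, D. Loeb, J. Propp, W. Stromquist, D. Ullman. Combinatorial games under auction play. *Games and Economic Behavior*, 1999.
- U. Maurer. Authentication theory and hypothesis testing. *IEEE Trans. Inf. Theory*, 2000.
- M. Naor, G. Rothblum. The complexity of online memory checking. *J. ACM*, 2009.
- A. Sandroni. The reproducible properties of correct forecasts. *Int. J. Game Theory*, 2003.
- J. Shin, A. Ramdas, A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. *New England J. Statistics in Data Science*, 2023.
- G. Székely, M. Rizzo. Energy statistics. *J. Statist. Plann. Inference*, 2013.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- B. von Stengel. Recursive inspection games. *Mathematics of Operations Research*, 2016.
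- V. Vovk, G. Shafer. Good randomized sequential probability forecasting is always possible. *J. Royal Statist. Soc. B*, 2005.
- X. Wang, B. Zhao, M. Backes, F. Boenisch, A. Dziedzic. AgentProv. arXiv:2609.00052, 2026.
- W. Zhu, M. Zuo, H. Sun. Blindfold: Keeping the audit coin secret from LLM agents. arXiv:2610.37055, 2026.

## Appendix

### A Proof of Theorem 1

**Upper bound.** If $\beta(p)=0$, then $q_p=1$ and there is nothing to prove. Otherwise take $\beta=\beta(p)$ and $\lambda$ from (1).

The verifier sends each input to all surviving candidates, and sets $Z=1$ if they disagree and $Z=0$ otherwise. On a call it returns the common response or abstains. On a probe it removes every candidate that contradicts the record. The gold always survives, so the verifier is exact. Each probe with $Z=1$ removes at least one squatter.

Let $r$ be the number of unused entries, and let $j$ be $k$ minus the number of past probes with $Z=1$. Define

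$$m=\mathbb E[1-F\mid\text{abstentions so far}],\qquad g=\Pr[\mathrm{Bin}(r,\beta)\ge j],$$

where $m$ treats the remaining coordinates as independent Bernoulli$(p)$. We choose the stakes so that $mg$ is a submartingale.

Suppose $r,j\ge1$. Let $m_0,m_1$ be the values of $m$ after a call with $Z=0,1$. Let $g_0,g_1$ be the values of $g$ after a probe with $Z=0,1$. Monotonicity gives $m_0\ge m_1$ and $g_1\ge g_0$. Also $m=(1-p)m_0+pm_1$ and $g=(1-\beta)g_0+\beta g_1$. Hence

$$m_Z=m-(Z-p)(m_0-m_1),\qquad g_Z=g-(\beta-Z)(g_1-g_0).$$

Use the stakes $a=g(m_0-m_1)$ and $b=m(g_1-g_0)$. A call changes $mg$ by $-a(Z-p)$, and a probe changes it by $-b(\beta-Z)$. By Lemma 1 the conditional expected change is nonnegative.

If $j=0$ or $r=0$, the verifier stops probing. When $j=0$, only the gold remains, so $Z=0$ and $m$ cannot decrease. When $r=0<j$, we have $g=0$ from then on. In neither case does $mg$ decrease.

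After at most $T+B$ rounds all $T$ calls are closed, and then $mg\le1-F(\omega)$. Initially $mg=(1-F_p)(1-q_p)$. Therefore $\mathbb E[1-F(\omega)]\ge(1-F_p)(1-q_p)$.

**Lower bound.** Let $\psi$ attain $\beta(p)$, scaled down if necessary so that $\int\psi\,dW=p$. Let the tool be identically $0$. The adversary marks each distinct input $x$ independently with probability $\psi(x)$.

When a marked input is first sent, the adversary assigns it to an *unspent* squatter, if there is one. That squatter answers $1$ on this input forever, and all other answers are $0$. A squatter becomes spent once a bank input is assigned to it. There is one exception. After the pending call has been assigned, no further input is assigned until that call is closed. The information released after each round suffices to follow these rules.

The distributions are atomless. So almost surely the bank inputs are distinct, and each call differs from the bank inputs and from all earlier inputs. The marks on calls are therefore independent Bernoulli$(p)$. They are independent of the event $A$ that fewer than $k$ bank inputs are marked, which has probability $q_p$. On $A$ there is always an unspent squatter.

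We claim that on $A$ an exact verifier abstains on every marked call $x_t$. The truth, with response $0$, is always consistent with its view. It suffices to find a consistent alternative with response $1$.

- If $x_t$ is not sent before it is closed, keep the same gold and change the tool only at $x_t$.
- If $x_t$ is sent, it is assigned to some squatter, which stays unspent until the call is closed. Let that squatter be the gold, and let the tool be the indicator of the inputs assigned to it. None of those inputs is in the bank.

So on $A$ the pattern $\omega$ dominates the marks, and $\mathbb EF(\omega)\ge q_pF_p$.

**The case $D=W$.** Chernoff bounds give $q_p\le e^{-\eta^2k/4}$ at $p=(1+\eta)k/B$, and $1-q_p\le e^{-\eta^2k/2}$ at $p=(1-\eta)k/B$. Substitute these into the two bounds. ∎

### B The behavioral distance as a kernel

Chen et al. define a recursive distance $d$ on response trees. Scalars are compared by equality, and values of different types are at distance $1$. Maps with key sets $A,A'$ are compared by averaging $d$ over $A\cup A'$, with an unshared key costing $1$. Lists are treated as maps on their indices, and an empty container is at distance $0$ from itself. Finally, $1-d_Y$ is the product of $1-d$ over three response channels.

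**Lemma 2.** *The kernel $1-d_Y$ is positive semidefinite.*

*Proof.* Fix finitely many responses. We show by induction on depth that $\kappa=1-d$ is positive semidefinite. The kernel vanishes between different types, and between empty and nonempty containers, so these blocks can be treated separately. On scalars and empty containers it is an equality kernel. On nonempty maps or lists $y,y'$,

$$\kappa(y,y')=\frac1{|A\cup A'|}\sum_{c\in A\cap A'}\kappa(y_c,y'_c).$$

Each summand, extended by zero where the key $c$ is missing, is positive semidefinite by induction. For the first factor, let a random set $K_z$ contain each key independently with probability $z$. Then

$$\frac1{|A\cup A'|}=\int_0^1\mathbb E\big[\mathbf 1\{A\subseteq K_z\}\,\mathbf 1\{A'\subseteq K_z\}\big]\frac{dz}z ,$$

which is positive semidefinite. Sums and products preserve the property, and this also handles the three channels. ∎

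For flat sets this is the positive definiteness of the Jaccard coefficient (Gower, 1971).

### C Proof of Theorem 2

We use two standard facts. Ville's inequality says that a nonnegative supermartingale starting at $c$ ever reaches $c/\delta$ with probability at most $\delta$. Hoeffding's lemma says that a centered variable $X$ confined to an interval of length $l$ has $\mathbb Ee^X\le e^{l^2/8}$.

Stop all processes when the bank is emptied or the gold $\star$ is removed. We show that with probability at least $1-\delta$ neither happens. Features are unit vectors with nonnegative inner products, so any two means of features are at squared distance at most $2$. In particular $Z_j\in[0,1]$.

**Step 1: the gold's sampling error.** In a round with input $x$, put $\mu=\mu_{P_x}$ and $\varepsilon=v_\star-\mu$. Given $x$,

$$\mathbb E\|\varepsilon\|^2=\frac{1-\|\mu\|^2}{L}=\frac{\Delta(P_x,P_x)}{L}.$$

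So $\mathbb E\|\varepsilon\|^2\le\beta/56$ given the history, on both calls and probes. This is the only property of the gold that we use, and it is exactly the condition in the last sentence of the theorem. Since $e^z\le1+3.2z$ on $[0,2]$,

$$\mathbb E\exp\big(\|\varepsilon\|^2-\beta/16\big)\le1.\tag{2}$$

**Step 2: the gold survives.** Consider a probe and any $j\ne\star$ in $S$. With $u=v_\star-v_j$,

$$\tfrac12G(\star,j)=\tfrac12\langle\varepsilon,u\rangle+\tfrac12\langle\mu-\phi(y),u\rangle-\tfrac18\|u\|^2-\beta/16 .$$

The first term is at most $\|\varepsilon\|^2+\|u\|^2/16$. Given $x$ and all responses, the record $y$ still has law $P_x$. The second term is then centered and lies in an interval of length at most $\|u\|/\sqrt2$, so its exponential has mean at most $e^{\|u\|^2/16}$. The terms in $\|u\|^2$ cancel, and (2) gives $\mathbb Ee^{G(\star,j)/2}\le1$.

The increment of $C_\star$ is a combination of the $G(\star,j)$ with nonnegative weights. These weights are fixed before the round and sum to at most $1$. By convexity, $e^{C_\star/2}$ is a supermartingale. Put $H=2\log(3/\delta)$. With probability at least $1-\delta/3$, the penalty $C_\star$ never reaches $H$.

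**Step 3: both scores stay bounded.** Let

$$\Phi=M+\sum_{j=1}^nR_j+\frac1t ,$$

which starts at $2$. A probe changes $\Phi$ by $b(\beta-Z)$. A call changes it by

$$a(Z-p)+\frac{|S|}{nt(t+1)}-\frac1{t(t+1)}\le a(Z-p).$$

By Lemma 1, $\Phi$ is a nonnegative supermartingale. With probability at least $1-\delta/3$, it stays below $6/\delta$ forever.

**Step 4: the bank lasts.** Work on the events of Steps 2 and 3. We have $G(i,j)+G(j,i)=Z_j-\beta/4$ and $Z_i=0$. Hence each probe raises $\sum_jC_j$ by at least $Z-\beta/4$.

No penalty exceeds $H+2$, because $G\le2$ and a removed candidate's penalty is frozen. After $N$ probes, therefore,

$$\sum_{\rm probes}Z\le\frac{N\beta}4+n(H+2).$$

Also $(2-Z)/(2-\beta)\ge e^{\beta/2-Z}$ for $Z\in[0,1]$. Consequently

$$\log\frac6\delta>\log M\ge\frac{N\beta}4-n(H+2).$$

Since $H+2\le2\log(9/\delta)$ and $n\ge2$, this gives $N<10n\log(9/\delta)/\beta\le B$. The bank is never emptied, and every call is answered.

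**Step 5: every window.** Put $\Lambda_\tau=\log(6n\tau(\tau+1)/\delta)$. Write $Z_{\star,t}$ and $\varepsilon_t$ for the values on call $t$. After the last call of a window $I$ that starts at $\tau$,

$$\frac6\delta>R_\star\ge\frac1{n\tau(\tau+1)}\prod_{t\in I}\frac{1+Z_{\star,t}}{1+p}.$$

Using $1+z\ge2^z$ on $[0,1]$ and $1+p\le e^p$, we obtain

$$\sum_{t\in I}Z_{\star,t}\le\frac{p|I|+\Lambda_\tau}{\log2}.$$

By (2), the product of $\exp(\|\varepsilon_t\|^2-\beta/16)$ over calls from $\tau$ onward is a supermartingale. Apply Ville's inequality at level $\delta/(3\tau(\tau+1))$, sum over $\tau$, and use $\beta\le p$. With probability at least $1-\delta/3$, all windows satisfy

$$\sum_{t\in I}\|\varepsilon_t\|^2\le\frac{p|I|}{16}+\Lambda_\tau .$$

Finally, $\ell_t=\frac12\|v_i-\mu\|^2\le2Z_{\star,t}+\|\varepsilon_t\|^2$. The claim follows from $2/\log2+1/16<3$ and $2/\log2+1<4$. ∎

### D A lower bound for every verifier

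We prove Theorem 3. First modify the experiment so that each bank input and each call is uniform among the inputs that have not yet appeared in the bank, as calls or in rounds. The two experiments can be coupled to agree except with probability $\zeta$.

**The worlds.** Fix $\eta\in(0,1/2]$ and $\rho\in(0,1]$. Draw independent uniform signs $\xi_x$, and let $P_x$ be Bernoulli$(\frac12+\eta\xi_x)$. Call an input *exposed* when it is first sent or when its call is closed, whichever comes first. At exposure it is marked with probability $\rho$.

Number the candidates $0,\dots,k$ and the blocks $1,\dots,k$. In world $j\in\{0,\dots,k\}$, candidate $j$ is the gold. For an input $x$ exposed in block $i$, define

$$\sigma_x=\begin{cases}-\xi_x&\text{if }x\text{ is marked and }i=j,\\ \xi_x&\text{otherwise.}\end{cases}$$

Candidate $l$ answers $x$ with fresh Bernoulli$(\frac12-\eta\sigma_x)$ draws if $x$ is marked and $l=i$. Otherwise it answers with fresh Bernoulli$(\frac12+\eta\sigma_x)$ draws. In every world the gold thus follows $P_x$, and the adversary can implement the other candidates.

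**The views.** Extend the verifier's view by revealing the mark and $\sigma_x$ at each exposure. Let $\mathbb P_j$ be the law of this view in world $j$.

Bank records are independent fair bits in every world. Responses have the same law given the marks and the $\sigma_x$. For an input outside the bank, $\sigma_x$ is a fair sign. For a bank input with record $y$, the sign $\xi_x$ equals $2y-1$ with conditional probability $\frac12+\eta$.

So the transition laws of $\mathbb P_0$ and $\mathbb P_j$ differ only when a marked bank input is exposed in block $j$. There $\sigma_x=2y-1$ has probability $\frac12+\eta$ in one world and $\frac12-\eta$ in the other.

Each bank input is exposed at most once. Choose $j\ge1$ so that, under $\mathbb P_0$, the expected number of bank inputs exposed in block $j$ is at most $B/k$.

**The losses.** Let $L_0$ and $L_j$ be the total losses on block $j$ in the two worlds, as functions of the extended view. Every call of that block is exposed in it. If a marked call $x$ is answered with Bernoulli$(q)$, its two losses are

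$$(q-\tfrac12-\eta\sigma_x)^2\qquad\text{and}\qquad(q-\tfrac12+\eta\sigma_x)^2 .$$

They sum to at least $2\eta^2$, as they also do under abstention.

**Part (a).** Take $\rho=1$ and $\eta=\sqrt p\le1/4$. Then $L_0+L_j\ge2pw$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac Bk\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{16pB}k .$$

The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$ (Tsybakov, 2009). Taking $A=\{L_0\ge pw\}$ gives

$$\mathbb P_0[L_0\ge pw]+\mathbb P_j[L_j\ge pw]\ge\tfrac12e^{-16pB/k}.$$

**Part (b).** Take $\eta=1/2$, so that the tool is deterministic, and $\rho=8p$. The two views can be coupled until a marked bank input is exposed in block $j$. Their total variation distance is therefore at most $8pB/k$.

By a Chernoff bound, block $j$ has at least $4pw$ marked calls except with probability $e^{-pw}$. In that case $L_0+L_j\ge2pw$. Hence

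$$\mathbb P_0[L_0\ge pw]+\mathbb P_j[L_j\ge pw]\ge1-e^{-pw}-8pB/k .$$

In each part, one of the two worlds attains half the sum. Subtract $\zeta$ to return to the original experiment, and average over $\xi$ to obtain a fixed tool. ∎

### E Verification without the gold

We prove Theorem 4. Let $\Pi_t$ be the transcript of the first $t$ checks. In the honest execution put $I_t=I(\theta;U\mid\Pi_t)$, so that $I_0\le J$.

The attack at check $t$ serves $\theta$ until then. It next draws $\theta'$ from the posterior of $\theta$ given $\Pi_{t-1}$ and serves $\theta'$. Let $P$ be the honest law of $(\Pi_t,\theta,U)$, and let $Q$ be the law of $(\Pi_t,\theta',U)$ under the attack.

Given $\Pi_{t-1}$, the pair has its joint law under $P$ and the product of its marginals under $Q$. Check $t$ is then generated by the same rule in both cases. Hence $\mathrm{KL}(P\|Q)=I_{t-1}$.

The probability of a transcript of check $t$ is a product of two factors. One depends on $U$ and covers the requests and the verdict. The other depends on the served tool and covers the responses. So under $Q$, the variables $\theta'$ and $U$ remain independent given $\Pi_t$.

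The divergence of a joint law from any product law is at least its mutual information. The chain rule therefore gives

$$I_{t-1}\ \ge\ \mathrm{KL}(P_{\Pi_t}\|Q_{\Pi_t})+I_t .$$

Summing over $t$ shows that some $t\le T$ has $\mathrm{KL}(P_{\Pi_t}\|Q_{\Pi_t})\le J/T$. By Pinsker's inequality, $\theta'$ passes that check with probability at least $1-\alpha-\sqrt{J/(2T)}$. It is both far and accepted with probability at most $\delta$, and subtracting this proves the claim. ∎
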